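# The sharp damping threshold of a Tikhonov-regularized primal-dual dynamical system, and when implicit Hessian damping removes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Li and Xiao proved strong convergence of a slowly damped primal-dual system with Tikhonov regularization and implicit Hessian damping. Their theorem requires a viscous coefficient $\alpha>1$, and it reads the same with or without the Hessian term. We ask whether that term ever decides convergence. Let $\theta$ be the extrapolation parameter and let $\kappa=\lim t^{2q}\epsilon(t)$. We show that the threshold for general convex problems is $\alpha+\kappa=1/\theta$. Below it, convergence for all objectives with Lipschitz gradient holds if and only if Hessian damping is present and the nonzero constraint operator has closed range. Otherwise, generic trajectories are unbounded already for affine objectives, and we find their exact growth exponent. An example in the plane shows that a locally Lipschitz gradient is not enough.

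## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad Ax=b.\tag{1}$$
Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f$ is convex and of class $C^1$, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. We suppose that the Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ has a nonempty set $\Omega$ of saddle points, and we write $(x^*,\lambda^*)$ for its element of least norm.

Put $\mathcal L_{\epsilon(t)}(x,\lambda)=\mathcal L(x,\lambda)+\frac{\epsilon(t)}{2\beta(t)}(\|x\|^2-\|\lambda\|^2)$. We study the system
$$\begin{cases}\ddot x+\dfrac{\alpha}{t^q}\dot x+\beta(t)\nabla_x\mathcal L_{\epsilon(t)}(z,\lambda)=0,\\[1ex] \dot\lambda=t^q\beta(t)\nabla_\lambda\mathcal L_{\epsilon(t)}(z+\theta t^q\dot z,\lambda),\end{cases}\qquad z=x+\Gamma(t)\dot x,\quad \Gamma(t)=r_0+\frac r{t^q},\tag{2}$$
for $t\ge t_0>0$. The parameters satisfy $\alpha,\theta>0$ and $0<q<1$, and either $r_0>0$, or $r_0=0\le r$. Implicit Hessian damping is present when $\Gamma\not\equiv0$. A *trajectory* is a solution with $x\in C^2$ and $\lambda\in C^1$ on a half-line.

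The first equation of (2) gives
$$z+t^q\dot z=x+t^q\dot x-t^q\Big[\beta\Gamma\nabla_x\mathcal L_{\epsilon(t)}(z,\lambda)+\Big(\frac{rq}{t^{q+1}}+\frac{\alpha-1}{t^q}\Gamma\Big)\dot x\Big].$$
Hence, for $\theta=1$, (2) is exactly the system of Ma, Li and Xiao [1].

We assume throughout:

**(H)** The functions $\beta,\epsilon$ are positive and $C^1$, $\beta$ is nondecreasing with limit $+\infty$, and $\epsilon$ is nonincreasing with limit $0$. The ratios $t\dot\beta/\beta$ and $t\dot\epsilon/\epsilon$ are bounded, $\int^\infty t^q\epsilon(t)\,dt=\infty$, and
$$\kappa:=\lim_{t\to\infty}t^{2q}\epsilon(t)\in[0,+\infty]\quad\text{exists.}$$

For example, (H) holds for $\beta=t^n$ and $\epsilon=c_0t^{-p}$ with $n,c_0>0$ and $0<p\le q+1$.

### 1.1 Related works

Inertial primal-dual systems for (1) were introduced by Zeng, Lei and Chen [2], and their analysis was sharpened by Boţ and Nguyen [3]. He, Hu and Fang [4] proposed using a first-order dual equation. Battahi, Chbani and Riahi [5] regularized both variables and obtained strong convergence to $(x^*,\lambda^*)$. Implicit Hessian damping goes back to Alecsa, László and Pinţa [6], and was carried over to (1) by Li, He and Xiao [7].

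The closest results are those of Zhu, Hu and Fang [8] and of [1]. The first treats (2) with $\Gamma\equiv0$, power coefficients and $\alpha\theta>1$. The second treats $\theta=1$ and $\alpha>1$. The recent Hessian-damped systems of [9, 10, 11] tie damping to extrapolation by conditions of the same kind. These conditions arise because the energy is chosen to make the primal-dual coupling terms cancel. To our knowledge, (2) has not been studied for $\alpha\theta\le1$, and the benefit of $\Gamma$ in (2) has only been observed numerically.

Several of our tools have precedents.

- Li, Xiao, He and Zhao [11, Lemma 2.3] noticed that a gradient correction in the dual equation damps the multiplier through $AA^*$. They used this in finite dimension, within the range where the usual energy already applies.
- A time change like ours appears in [10].
- The integral condition in (H) is the analogue of the condition of Cominetti, Peypouquet and Sorin [12] for first-order flows.
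- Treating the dual equation as a filter with its own stored energy is an idea from passivity theory; see [13].
- Convex interpolation by conjugation is used in [14], and counterexamples are built by interpolation in [15].

### 1.2 Main Contributions

(a) *The threshold.* If $\alpha+\kappa>1/\theta$, then $x(t)\to x^*$ for every problem (1), and $\lambda(t)\to\lambda^*$ when $\kappa<\infty$. Thus regularization can replace missing viscous damping.

(b) *Hessian damping removes the threshold.* Suppose that $\Gamma\not\equiv0$, the range of $A$ is closed, and $\nabla f$ is Lipschitz. Then the same conclusions hold for all $\alpha,\theta>0$.

(c) *Each of these three hypotheses is needed.* Let $d=1/\theta-\alpha-\kappa>0$, let $A\neq0$, and let $f$ be affine. If $\Gamma\equiv0$, or if $A$ is any operator with non-closed range, then generic trajectories satisfy
$$\limsup_{t\to\infty}\frac{\log\|Ax(t)-b\|}{t^{1-q}}=\frac d{2(1-q)}.$$
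No convex objective gives a larger exponent. Every smaller positive exponent occurs in $\mathbb R^2$, with Hessian damping, for a convex objective with locally Lipschitz gradient.

### 1.3 Organization

Section 2 rescales time and constructs a reference path. Section 3 proves (a) and (b), and Section 4 proves (c). Section 5 gives examples.

## 2 Preliminary results

Set $\alpha_0=1/\theta$ and $s=t^{1-q}/(1-q)$. A prime denotes $d/ds=t^q\,d/dt$. Define
$$a=\alpha-qt^{q-1},\quad \rho=t^{2q}\beta,\quad k=t^{2q}\epsilon,\quad \gamma=\frac{\Gamma}{t^q},\quad \delta=\frac k\rho,\quad \nu=\frac{\rho'}\rho,\quad k_1=\min\{1,k\}.$$
With $v=x'$, system (2) becomes
$$\begin{aligned}&v'=-av-G,\qquad G:=\rho(\nabla f(z)+A^*\lambda)+kz,\qquad z=x+\gamma v,\\ &\lambda'=\rho\big(A(z+\theta z')-b\big)-k\lambda.\end{aligned}\tag{3}$$

Assumption (H) has the following consequences.

- We have $a\to\alpha$, $a'=O(s^{-2})$, $k\to\kappa$ and $\int^\infty k_1\,ds=\infty$.
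- The function $\rho$ increases to $\infty$, and $\delta\to0$.
- The ratios $\nu$, $k'/k$ and $\delta'/\delta$ are $O(1/s)$. In particular, $\rho$ grows at most polynomially.
- We have $\gamma,\gamma',\gamma''\to0$. For large $s$, $\gamma\ge0$ and $\gamma'=O(\gamma/s)$.
- If $\Gamma\not\equiv0$, then $\gamma\rho=t^q\Gamma\beta\to\infty$.

Below, $c,C>0$ denote constants independent of $s$ and of the auxiliary parameters $\tau,\eta$. Inequalities are asserted for large $s$, and how large may depend on $\tau,\eta$.

**Lemma 2.1.** *Let $\varphi\ge0$ be continuous with $\int^\infty\varphi=\infty$.*

*(i) If $E,g\ge0$ and $E'\le(-\varphi+Cs^{-2})E+\varphi g$, then $\limsup E\le\limsup g$.*

*(ii) If vector-valued functions satisfy $w'=\varphi\,(g-w)$ and $g\to g_\infty$, then $w\to g_\infty$.*

*Proof.* Use the integrating factor $\exp\int\varphi$, applied in (i) to $e^{C/s}E$. ∎

Let $R=\|(x^*,\lambda^*)\|$ and $F(y)=\mathcal L(y,\lambda^*)-\mathcal L(x^*,\lambda^*)\ge0$. For each $\eta>0$, the equations
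$$\nabla f(\bar x)+A^*\bar\lambda+\eta\bar x=0,\qquad A\bar x-b=\eta\bar\lambda\tag{4}$$
have a unique solution. Its norm is at most $R$, and it converges strongly to $(x^*,\lambda^*)$ as $\eta\to0$; see [16, Theorem 23.44] and [1, Lemma 2.1]. Since $b\in\operatorname{ran}A$, we have $\bar\lambda\in\operatorname{ran}A$, and so $\lambda^*\in\overline{\operatorname{ran}A}$.

Given $\tau\in(0,1)$, fix $\eta$ such that $\|(\bar x,\bar\lambda)-(x^*,\lambda^*)\|\le\tau$. Define the straight reference path
$$(X,\Lambda)=(x^*,\lambda^*)+\frac{\delta(s)}\eta\big(\bar x-x^*,\bar\lambda-\lambda^*\big)$$
and the convex potential
$$\Psi_s(y)=\rho F(y)-\frac k\eta\big[F(\bar x)+\langle\nabla F(\bar x),y-\bar x\rangle\big]+\frac k2\|y-\bar x\|^2.$$

**Lemma 2.2.** *For large $s$ and all $y\in\mathcal X$:*

*(i) $\|(X,\Lambda)-(\bar x,\bar\lambda)\|\le\tau$, $\ \|(X',\Lambda')\|=o(k_1)$ and $AX-b=\delta\bar\lambda$;*

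*(ii) $\nabla\Psi_s(y)=\rho(\nabla f(y)+A^*\Lambda)+ky$;*

*(iii) $\Psi_s(y)\ge\frac\rho2F(y)+\frac k2\|y-\bar x\|^2$, and $\partial_s\Psi_s(y)\le o(1)\Psi_s(y)$ uniformly in $y$;*

*(iv) $\Psi_s(X)\le(R+1)\tau k$.*

*Proof.* Part (i) follows from (4), $\delta\to0$ and $\delta'=O(\delta/s)$. Part (ii) follows from $\nabla F(\bar x)+\eta\bar x=-A^*(\bar\lambda-\lambda^*)$.

For (iii), write
$$\Psi_s(y)=\rho\Big(1-\frac\delta\eta\Big)F(y)+k\Big[\frac{F(y)-F(\bar x)-\langle\nabla F(\bar x),y-\bar x\rangle}\eta+\frac12\|y-\bar x\|^2\Big].$$
All terms are nonnegative by convexity, and the logarithmic derivatives of the two coefficients tend to zero.

For (iv), convexity gives $\rho F(X)\le\frac k\eta F(\bar x)$. Hence
$$\Psi_s(X)\le\frac k\eta\Big(1-\frac\delta\eta\Big)\langle\nabla F(\bar x),\bar x-x^*\rangle+\frac{k\tau^2}2.$$
By (4), the inner product equals $-\eta\langle\bar x,\bar x-x^*\rangle-\eta\langle\bar\lambda,\bar\lambda-\lambda^*\rangle$, which is at most $\eta R\tau$. ∎

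## 3 Convergence Analysis

The energies in [1, 8] use the combination $\alpha_0x+v$. We replace $\alpha_0$ by a free parameter $h$. This leaves an uncancelled coupling term, which we control by adding a second dual term to the energy.

Fix $h\in(0,\alpha_0]$ and a $C^1$ function $m(s)\ge0$. Put
$$j=\alpha_0-h,\qquad u=x-X,\qquad \ell=\lambda-\Lambda,\qquad \mu=\ell-\theta\rho A(z-X),$$
$$\mathcal E=\Psi_s(z)+\frac12\|v\|^2+h\langle u,v\rangle+\frac{ha}2\|u\|^2+\frac{\alpha_0}2\big(\|\ell\|^2+m\|\mu\|^2\big).$$

**Lemma 3.1.** *Along every trajectory,*
$$\begin{aligned}\mathcal E'\le{}&-(\alpha-h-o(1))\|v\|^2-\frac h2\Psi_s(z)-\frac\gamma2\|G\|^2-\alpha_0Q+\frac C{s^2}\|u\|^2\\&+C\tau\big[k+k_1(\|u\|+\|v\|)+k\|\ell\|+km\|\mu\|\big],\end{aligned}\tag{5}$$
*where*
$$Q=(k-j)\|\ell\|^2+\big[j+m(k+\nu-\alpha_0)\big]\langle\ell,\mu\rangle+\Big[m(\alpha_0-\nu)-\frac{m'}2\Big]\|\mu\|^2.$$

*Proof.* Let $K=\frac12\|v\|^2+h\langle u,v\rangle+\frac{ha}2\|u\|^2$ and $y=z-X$. By (3),
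$$K'=-(a-h)\|v\|^2-\langle G,hu+v\rangle+\frac{ha'}2\|u\|^2-h\langle X',v+au\rangle.\tag{6}$$
We also have $hy+z'=hu+v+(\gamma'-(a-h)\gamma)v-\gamma G$. Young's inequality therefore gives
$$-\langle G,hu+v\rangle\le-\langle G,hy+z'\rangle-\frac\gamma2\|G\|^2+C\gamma\|v\|^2.\tag{7}$$

By Lemma 2.2(ii),
$$G=\nabla\Psi_s(z)+\rho A^*\ell.\tag{8}$$
For the first summand, convexity and Lemma 2.2(iii)–(iv) yield
$$\langle\nabla\Psi_s(z),hy+z'\rangle\ge\big(\Psi_s(z)\big)'+\frac h2\Psi_s(z)-C\tau k.\tag{9}$$

For the second summand, put $w=\ell-\mu=\theta\rho Ay$. The dual equation and Lemma 2.2(i) give
$$\ell'=\alpha_0w+\theta\rho Az'-k\ell+kg_1,\qquad \mu'=(\alpha_0-\nu)w-k\ell+kg_2,$$
where $g_1=\bar\lambda-\Lambda-\Lambda'/k$ and $g_2=g_1+\theta(\delta'/\delta)\bar\lambda$. Both $g_1$ and $g_2$ eventually have norm at most $2\tau$. The first identity implies $\rho A(hy+z')=\alpha_0(\ell'+k\ell-jw-kg_1)$. Therefore
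$$\rho\langle\ell,A(hy+z')\rangle=\alpha_0\Big[\big(\tfrac12\|\ell\|^2\big)'+(k-j)\|\ell\|^2+j\langle\ell,\mu\rangle-k\langle g_1,\ell\rangle\Big].\tag{10}$$
The second identity implies
$$\big(\tfrac m2\|\mu\|^2\big)'=\Big[\frac{m'}2-m(\alpha_0-\nu)\Big]\|\mu\|^2+m(\alpha_0-\nu-k)\langle\ell,\mu\rangle+km\langle g_2,\mu\rangle.\tag{11}$$
Combining (6)–(11) proves (5). ∎

**Theorem 3.1.** *Assume (H) and one of the following conditions:*

*(a) $\alpha+\kappa>1/\theta$;*

*(b) $\Gamma\not\equiv0$, $\operatorname{ran}A$ is closed, and $\nabla f$ is Lipschitz continuous.*

*Then $x(t)\to x^*$ strongly along every trajectory. If $\kappa<\infty$, then also $\lambda(t)\to\lambda^*$ strongly, $t^q\dot x(t)\to0$, and*
$$t^{2q}\beta\,F(x)\to0,\qquad t^{2q}\beta\,(Ax-b)\to\kappa\lambda^*,\qquad t^{2q}\beta\,\big(f(x)-f(x^*)\big)\to-\kappa\|\lambda^*\|^2.\tag{12}$$

*Proof.* We first choose $h<\alpha$ and $m$, independently of $\tau$, such that $km$ is bounded and
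$$\alpha_0Q+\frac h4\Psi_s(z)+\frac\gamma2\|G\|^2\ge c\big(k\|\ell\|^2+m\|\mu\|^2\big).\tag{13}$$

**Case (I): $\alpha>\alpha_0$.** Take $h=\alpha_0$ and $m=0$. Then $Q=k\|\ell\|^2$.

**Case (II): $\alpha\le\alpha_0<\alpha+\kappa$.** Take $h\in(0,\alpha)$ with $j<\kappa$. Set
$$D=k-j,\qquad m=\frac j{D+h}.$$
For large $s$ we have $D\ge c(1+k)$. Hence $m$ and $km$ are bounded, and $m'/m\to0$. Since $j+m(k-\alpha_0)=2mD$,
$$Q=D\|\ell\|^2+2mD\langle\ell,\mu\rangle+\alpha_0m\|\mu\|^2+o(1)\big(\|\ell\|^2+m\|\mu\|^2\big).$$
The inequality $mD\le j$ gives
$$2mD|\langle\ell,\mu\rangle|\le\sqrt{j/\alpha_0}\,\big(D\|\ell\|^2+\alpha_0m\|\mu\|^2\big).$$
As $j<\alpha_0$, (13) follows.

**Case (III): $\alpha+\kappa\le\alpha_0$ and (b) holds.** Now $k$ is bounded. The component $\lambda_\perp$ of $\lambda$ in $\ker A^*$ satisfies $\lambda_\perp'=-k\lambda_\perp$, so it tends to zero. Subtracting it from $\lambda$ leaves a trajectory. We may therefore assume that $\ell\in\operatorname{ran}A$. Since the range is closed, $\|\ell\|\le C\|A^*\ell\|$.

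The function $\Psi_s$ is nonnegative and its gradient is $C\rho$-Lipschitz, so $\|\nabla\Psi_s(z)\|^2\le C\rho\Psi_s(z)$. From (8) and $\gamma\rho^2\to\infty$ we obtain
$$\|\ell\|^2\le\frac C{\rho^2}\|G\|^2+\frac C\rho\Psi_s(z)\le o(1)\big(\gamma\|G\|^2+\Psi_s(z)\big).\tag{14}$$
Take $h=\alpha/2$ and $m=1$. Then $Q\ge\frac{\alpha_0}2\|\mu\|^2-C\|\ell\|^2$, and (14) gives (13).

**Strong convergence.** Since $h<\alpha$, the energy $\mathcal E$ is comparable to
$$\Psi_s(z)+\|u\|^2+\|v\|^2+\|\ell\|^2+m\|\mu\|^2.$$
Writing $u=(z-\bar x)+(\bar x-X)-\gamma v$, we also find
$$k_1\|u\|^2\le C\big(\Psi_s(z)+\|v\|^2+\tau^2k\big).$$
Insert this and (13) into (5), and absorb the linear terms by Young's inequality. The last of them leaves $C\tau^2k^2m\le C\tau k$. We obtain
$$\mathcal E'\le(-ck_1+Cs^{-2})\mathcal E+C\tau k.$$
We have $k/(1+k)\le k_1$ and $|k'|/(1+k)=o(k_1)$. So Lemma 2.1(i) applies to $\mathcal E/(1+k)$ and yields
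$$\limsup_{s\to\infty}\frac{\mathcal E}{1+k}\le C\tau.\tag{15}$$

Suppose that $\kappa=\infty$. Then (15) and Lemma 2.2(iii) give $\limsup\|z-x^*\|^2\le C\tau$. Since $\tau$ is arbitrary, $z\to x^*$. Either $x=z$ or $x'=(z-x)/\gamma$, so $x\to x^*$ by Lemma 2.1(ii).

Suppose that $\kappa<\infty$. Letting $\tau\to0$ in (15) gives $x\to x^*$, $v\to0$, $\lambda\to\lambda^*$ and $\rho F(z)\to0$.

**Rates.** Let $\kappa<\infty$ and $\mu_0=\lambda-\theta\rho(Az-b)$. By (3),
$$\mu_0'=(\alpha_0-\nu)(\lambda-\mu_0)-k\lambda.\tag{16}$$
Lemma 2.1(ii) gives $\mu_0\to(1-\theta\kappa)\lambda^*$, that is, $\rho(Az-b)\to\kappa\lambda^*$.

If $\Gamma\not\equiv0$, we pass from $z$ to $x$ by means of
$$\big(\rho(Ax-b)\big)'=\Big(\frac1\gamma-\nu\Big)\Big(\frac{\rho(Az-b)}{1-\gamma\nu}-\rho(Ax-b)\Big).$$
By convexity, $\rho F(x)$ and $\rho F(z)$ satisfy the same relation with "$\le$". Lemma 2.1 now gives the first two limits in (12). The third follows from $f(x)-f(x^*)=F(x)-\langle\lambda^*,Ax-b\rangle$. ∎

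**Remark 3.1.** For $\beta=t^n$ and $\epsilon=t^{-p}$ with $n,p>0$, both [1] and [8] require $\alpha\theta>1$, $q+n+p<1$ and $3q+n<1$. Theorem 3.1 needs no upper bound on $n$, and part (b) needs no relation between $\alpha$ and $\theta$. It does not contain all the results of those papers. They allow some coefficients outside (H), and they estimate the distance to the Tikhonov path. Under their growth restrictions they also obtain dual convergence when $\kappa=\infty$.

## 4 Divergence Analysis

Throughout this section we assume (H) and
$$d:=\frac1\theta-\alpha-\kappa>0.$$
We measure growth by the exponent $\chi[w]=\limsup_{s\to\infty}s^{-1}\log\|w(s)\|$.

**Theorem 4.1.** *(i) For every problem (1) and every trajectory, $\chi[(x,v,\lambda)]\le d/2$.*

*(ii) Let $f$ be affine and $A\ne0$. Suppose that $\Gamma\equiv0$ or that $\operatorname{ran}A$ is not closed. Then, for all initial data at $t_0$ outside a meagre subset of $\mathcal X\times\mathcal X\times\mathcal Y$,*
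$$\chi[x]=\chi[\lambda]=\chi[Ax-b]=d/2.$$

*Proof.* (i) In Lemma 3.1 take $\tau=1/2$ and $h=\alpha+d/2$, so that $j=\kappa+d/2$. Take $m=j/(\alpha_0-\kappa)$. The mixed coefficient of $Q$ then tends to zero, and $Q\ge-(d/2+o(1))\|\ell\|^2$.

Put $\widehat{\mathcal E}=\mathcal E+\frac{hd}2\|u\|^2$. Since $h<\alpha+d$, we have $\widehat{\mathcal E}\ge c\|(u,v,\ell,\mu)\|^2$. By (5),
$$\widehat{\mathcal E}'\le d\Big(\frac12\|v\|^2+h\langle u,v\rangle+\frac{\alpha_0}2\|\ell\|^2\Big)+o(1)\widehat{\mathcal E}+C\big(1+\widehat{\mathcal E}^{1/2}\big).$$
The first bracket is at most $\widehat{\mathcal E}$. Hence $\chi[\widehat{\mathcal E}]\le d$, which proves (i).

(ii) The difference of two solutions satisfies the linear system
$$\begin{aligned}x'&=v,\qquad v'=-kx-(a+k\gamma)v-\rho A^*\lambda,\\ \lambda'&=\rho A\big[(1+O(\gamma))x+(\theta+O(\gamma))v\big]-k\lambda-\theta\gamma\rho^2AA^*\lambda.\end{aligned}\tag{17}$$
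The $O(\gamma)$ terms are continuous scalar functions that do not depend on $A$. Let $U(s)$ be the evolution operator of (17) from the initial time $s_0$. The main task is to prove $\chi[U]\ge d/2$.

*Step 1: reduction to one mode.* Let $\sigma>0$ be such that $\sigma^2$ lies in the spectrum of $A^*A$. Such a $\sigma$ exists because $A\neq0$. If the range is not closed, it can be taken arbitrarily small. Let $U_\sigma$ be the evolution operator of the scalar system (17) with $A=\sigma$.

Choose unit vectors $e_n$ with $A^*Ae_n-\sigma^2e_n\to0$, and put $\tilde e_n=Ae_n/\sigma$. Then $\|\tilde e_n\|\to1$ and $A^*\tilde e_n-\sigma e_n\to0$. For a scalar solution $(x,v,\lambda)$, the function $(xe_n,ve_n,\lambda\tilde e_n)$ solves (17) up to an error that tends to zero on compact intervals. Gronwall's inequality gives $\|U(s)\|\ge\|U_\sigma(s)\|$ for every $s$.

*Step 2: a growing oscillation.* In the scalar system, set
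$$\omega=\sqrt\theta\,\sigma\rho,\qquad p_1=\alpha_0x+v,\qquad p_2=\lambda/\sqrt\theta,\qquad B_0=\alpha_0(d+\kappa)+\kappa,$$
$$\Delta=|a-\alpha|+|k-\kappa|+\gamma\omega^2+1/\omega.$$
Suppose that $s$ is large and $\Delta\le1$. Up to errors bounded by $C\Delta\|(x,v,\lambda)\|$, with $C$ independent of $\sigma$, we have
$$x'=p_1-\alpha_0x,\qquad p_1'=(d+\kappa)p_1-B_0x-\omega p_2,\qquad p_2'=\omega p_1-\kappa p_2.$$
Introduce
$$y_1=p_1,\qquad y_2=p_2+\frac{B_0x-(\kappa+d/2)p_1}\omega,\qquad y_3=x-\frac{p_2}\omega.$$
For small $\Delta$, this change of variables and its inverse are uniformly bounded. Since $\omega'/\omega=\nu$ is bounded, substitution gives, up to errors bounded by $C\Delta\|y\|$,
$$y_1'=\tfrac d2y_1-\omega y_2,\qquad y_2'=\omega y_1+\tfrac d2y_2,\qquad y_3'=-\alpha_0y_3.$$
Fix $\xi\in(0,d/2)$ and let $V=y_1^2+y_2^2-y_3^2$. There is $\Delta_0\in(0,1)$, independent of $\sigma$, such that
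$$V'\ge(d-C\Delta)(y_1^2+y_2^2)+(2\alpha_0-C\Delta)y_3^2\ge2\xi V\quad\text{whenever }\Delta\le\Delta_0.\tag{18}$$

*Step 3: duration of the growth.* If $\Gamma\equiv0$, fix $\sigma$. Then $\Delta\to0$. By (18), a solution with $V=1$ at a large time has exponent at least $\xi$. Thus $\chi[U]\ge\xi$.

If the range is not closed, fix $M=2/\Delta_0$ and $T>1$. For small $\sigma$, define $s_1$ by $\omega(s_1)=M$. Then $s_1\to\infty$ as $\sigma\to0$. Since $\nu\le C/s$, we have $M\le\omega\le MT^C$ on $[s_1,Ts_1]$. Since $\gamma\to0$, it follows that $\Delta\le\Delta_0$ on this interval once $\sigma$ is small.

On $[s_0,s_1]$ we have $\omega\le M$. There the coefficient matrix of the scalar system is bounded by a constant $C_M$ independent of $\sigma$ and $T$. The solution with $y(s_1)=(1,0,0)$ therefore has norm at most $Ce^{C_Ms_1}$ at $s_0$. By (18), its norm at $Ts_1$ is at least $ce^{\xi(T-1)s_1}$. Letting $\sigma\to0$ gives
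$$\chi[U]\ge\frac{\xi(T-1)-C_M}T.$$
Letting $T\to\infty$ gives $\chi[U]\ge\xi$. In both cases $\xi<d/2$ was arbitrary, so $\chi[U]\ge d/2$.

*Step 4: generic data.* For each $\xi<d/2$, the family $e^{-\xi s}U(s)$ is unbounded. By the Banach–Steinhaus theorem, the vectors on which it is bounded form a meagre subspace. The data for which the solution of (3) is $O(e^{\xi s})$ form either the empty set or a translate of that subspace. Take a sequence $\xi\uparrow d/2$ and use (i). This shows that $\chi[(x,v,\lambda)]=d/2$ outside a meagre set.

*Step 5: the individual components.* Fix such a solution. Its primal equation is
$$x''+(a+k\gamma)x'+kx=-\rho A^*(\lambda-\lambda^*).$$
The coefficients on the left converge, and the roots of $\zeta^2+\alpha\zeta+\kappa$ have nonpositive real parts. Gronwall's inequality gives $\chi[(x,v)]\le\max\{0,\chi[\lambda]\}$. Hence $\chi[\lambda]=d/2$. The equation also gives $\chi[x'']\le d/2$.

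Suppose that $\chi[Ax-b]<d/2-2\iota$ for some $\iota\in(0,d/4)$. Taylor's formula on $[s,s+e^{-\iota s}]$ gives $\chi[Av]\le d/2-\iota$, and so $\chi[Az-b]\le d/2-\iota$. Equation (16) can be written as
$$\mu_0'=-k\mu_0+(\alpha_0-\nu-k)\theta\rho(Az-b).$$
It yields $\chi[\mu_0]\le d/2-\iota$, and then $\chi[\lambda]\le d/2-\iota$. This is a contradiction. Therefore $d/2\le\chi[Ax-b]\le\chi[x]\le d/2$. ∎

**Remark 4.1.** The last term of (17) damps a mode with strength $\gamma\omega^2$. If $\Gamma\not\equiv0$, this strength tends to infinity for each fixed $\sigma$. A mode with small $\sigma$, however, first passes through a long interval on which $1\ll\omega\ll\gamma^{-1/2}$, and there it grows at rate $d/2$. A non-closed range supplies such modes at arbitrarily late times.

We now show that a convex objective can produce the same instability in finite dimension.

**Theorem 4.2.** *Let $\mathcal X=\mathbb R^2$, $\mathcal Y=\mathbb R$, $Ax=x_1$ and $b=0$. Let $\Gamma$ be as in (2), and let $0<\xi<d/2$. There is a coercive convex function $f$, with gradient Lipschitz on bounded sets, for which (2) has a trajectory satisfying*
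$$\chi[x]=\chi[\lambda]=\chi[Ax-b]=\xi.$$

*Proof.* We prescribe a spiral, compute the gradients that it requires, and interpolate them by a convex function.

*Step 1: the spiral.* For a constant $\omega>0$, put
$$\zeta=\xi+i\omega,\qquad w_1=\frac{1+\theta\zeta}{\zeta+\kappa}=\theta+\frac{\theta(\alpha_0-\kappa)}{\zeta+\kappa},\qquad w_2=\zeta^2+\alpha\zeta+\kappa.$$
Then $\operatorname{Im}w_1<0<\operatorname{Im}w_2$. The real number
$$(\operatorname{Im}w_2)w_1-(\operatorname{Im}w_1)w_2=\theta(2\xi-d)\omega+O(1/\omega)$$
is negative for large $\omega$. Fix such an $\omega$. Then $w_1,w_2$ are linearly independent over $\mathbb R$, and $n_1w_2+n_2w_1=-1$ for some $n_1,n_2>0$.

Write $w_1w_2=l_1w_2+l_2w_1$ with $l_1,l_2$ real. For large $N$, define a real symmetric matrix $P$ by
$$P_{11}=Nn_1-l_1,\qquad P_{22}=Nn_2-l_2,\qquad P_{12}=\sqrt{P_{11}P_{22}-N}>0.$$
It is positive definite, and
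$$\det\big(P+\operatorname{diag}(w_1,w_2)\big)=N+P_{11}w_2+P_{22}w_1+w_1w_2=0.$$
Thus $\mathbf c=(c_1,c_2)=(P_{12},-P_{11}-w_1)$ satisfies
$$P\mathbf c=-(w_1c_1,w_2c_2).\tag{19}$$
Since $c_2/c_1\notin\mathbb R$, the map $w\mapsto\operatorname{Re}(\mathbf cw)$ is a real linear isomorphism from $\mathbb C$ onto $\mathbb R^2$. Put $S(s)=\operatorname{Re}(\mathbf ce^{\zeta s})$.

*Step 2: the trajectory.* For a scalar or vector function $\varphi$, write $\varphi\simeq\mathbf a$ if both $\varphi-\operatorname{Re}(\mathbf ae^{\zeta s})$ and its derivative are $o(e^{\xi s})$. Multiplying $\varphi$ by a real function that tends to $L$, and whose derivative tends to $0$, replaces $\mathbf a$ by $L\mathbf a$.

Let $\log\tilde\rho$ be the convolution of $\log\rho$ with a fixed smooth, compactly supported probability density. Since $\nu\to0$, we have $\tilde\rho/\rho\to1$, and all derivatives of $\log\tilde\rho$ tend to zero. For large $s$, define
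$$x=(S_1/\tilde\rho,\;S_2),\qquad z=x+\gamma x'.$$
Then $(\rho x_1^{(n)},x_2^{(n)})\simeq\zeta^n\mathbf c$ for $n=0,1,2$, and $(\rho z_1^{(n)},z_2^{(n)})\simeq\zeta^n\mathbf c$ for $n=0,1$.

Let $\lambda$ be any solution of $\lambda'+k\lambda=\rho(z_1+\theta z_1')$. The difference $e=\lambda-\operatorname{Re}(w_1c_1e^{\zeta s})$ satisfies $e'+ke=o(e^{\xi s})$. As $k$ is nonnegative and bounded, $\lambda\simeq w_1c_1$. So $x$, $\lambda$ and $Ax$ all have exponent $\xi$.

Define
$$g=-\rho^{-1}(x''+ax'+kz)-(\lambda,0).$$
By (19), $(g_1,\rho g_2)\simeq P\mathbf c$. In particular,
$$(g_1',\rho g_2')=PS'+o(e^{\xi s}),\qquad(\rho z_1',z_2')=S'+o(e^{\xi s}).\tag{20}$$
The pair $(x,\lambda)$ solves (3) on $[s_*,\infty)$ provided that $\nabla f(z(s))=g(s)$ for $s\ge s_*$. It remains to find such an $f$.

*Step 3: the convexity inequalities.* Let $\phi$ be a primitive of $\langle g,z'\rangle$. For $s_1,s_2\ge s_*$, put
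$$B(s_1,s_2)=\phi(s_2)-\phi(s_1)-\langle g(s_1),z(s_2)-z(s_1)\rangle=\int_{s_1}^{s_2}\!\!\int_{s_1}^{u_2}\langle g'(u_1),z'(u_2)\rangle\,du_1\,du_2,$$
$$\bar s=\max\{s_1,s_2\},\qquad J=e^{\xi\bar s}\min\{1,|s_1-s_2|\}.$$
Let $\tau\in(0,1)$. Since $\nu\to0$, for $s_*$ large we have
$$0\le\frac{\rho(\bar s)}{\rho(u)}-1\le\tau e^{\xi(\bar s-u)/2}\qquad(s_*\le u\le\bar s).$$
Enlarging $s_*$ and using (20), we obtain for $u_1,u_2\in[s_*,\bar s]$
$$\big|\rho(\bar s)\langle g'(u_1),z'(u_2)\rangle-\langle PS'(u_1),S'(u_2)\rangle\big|\le C\tau e^{\xi\bar s}e^{\xi(u_1+u_2)/2}.$$
Integration gives
$$\Big|\rho(\bar s)B(s_1,s_2)-\tfrac12\big\langle P(S(s_2)-S(s_1)),S(s_2)-S(s_1)\big\rangle\Big|\le C\tau J^2.$$
On the other hand, $\|S(s_2)-S(s_1)\|\ge c|e^{\xi s_2}-e^{\xi s_1}|\ge cJ$. Fixing $\tau$ small, and using (20) once more, we conclude that
$$B(s_1,s_2)\ge\frac{cJ^2}{\rho(\bar s)},\qquad\|g(s_1)-g(s_2)\|\le CJ.\tag{21}$$

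We may assume that $1\le\rho(s)\le e^{\xi s}$ for $s\ge s_*$. Let $\psi(p)=\sqrt{1+\|p\|^2}-1$. Then, for some $c_*>0$,
$$\frac{c_*}{\rho(s_2)}\psi\big(g(s_1)-g(s_2)\big)\le B(s_1,s_2)\qquad(s_1,s_2\ge s_*).\tag{22}$$
Indeed, if $s_1\le s_2+1$, use (21) with $\rho(\bar s)\le C\rho(s_2)$ and $\psi(p)\le\|p\|^2$. If $s_1>s_2+1$, then (21) gives $B\ge cJ$, and we use $\psi(p)\le\|p\|$.

*Step 4: interpolation.* Define
$$\Phi(p)=\sup_{s\ge s_*}\Big\{\langle p,z(s)\rangle-\phi(s)+\frac{c_*}{\rho(s)}\psi(p-g(s))\Big\},$$
and let $f=\Phi^*$ be its Fenchel conjugate.

By (21) with $s_1=s_*$, we have $\phi(s)\ge ce^{2\xi s}/\rho(s)-Ce^{\xi s}$. Hence the expression in braces tends to $-\infty$ as $s\to\infty$, uniformly for $p$ in bounded sets. On each ball, the supremum can therefore be restricted to a compact interval of $s$. The Hessian of $\psi$ is positive definite, so $\Phi$ is finite and strongly convex on every ball.

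For each $p\neq0$ we have $\sup_s\langle p,z(s)\rangle=+\infty$. If $p_2\ne0$, this holds because the oscillation of $z_2$ dominates. If $p_2=0$, it holds because $z_1$ oscillates with amplitude of order $e^{\xi s}/\rho\to\infty$. So the convex hull of the curve $z$ is $\mathbb R^2$. Since $f(z(s))\le\phi(s)$, the convex function $f$ is finite everywhere.

Consequently $\partial f=(\partial\Phi)^{-1}$ is bounded on bounded sets. Strong convexity of $\Phi$ on balls makes it single-valued and Lipschitz there. Since $\Phi$ is finite, $f$ is coercive, and so $\Omega\ne\varnothing$.

Finally, (22) says that at $p=g(s_1)$ the supremum is attained at $s=s_1$. The corresponding convex minorant of $\Phi$ has gradient $z(s_1)$ at that point. Thus $z(s_1)\in\partial\Phi(g(s_1))$, which means $\nabla f(z(s_1))=g(s_1)$. ∎

Theorem 3.1, together with Theorem 4.1(ii) for $f=0$ and $b=0$, gives the following classification on both sides of the threshold.

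**Corollary 4.1.** *Assume (H) with $\kappa<\infty$ and $\alpha+\kappa\ne1/\theta$, and fix $A\ne0$. The following are equivalent.*

1. *For every convex $f$ with Lipschitz gradient and every $b$ such that $\Omega\neq\varnothing$, all trajectories converge strongly to $(x^*,\lambda^*)$.*
2. *For $f=0$ and $b=0$, all trajectories are bounded.*
3. *Either $\alpha+\kappa>1/\theta$, or else $\Gamma\not\equiv0$ and $\operatorname{ran}A$ is closed.*

## 5 Examples

**Example 5.1.** One experiment in [1] uses $q=0.2$, $\beta=t^{0.2}$, $\epsilon=t^{-0.4}$ and $\alpha=6$. Here $\theta=\kappa=1$. By Theorem 3.1(a), these coefficients give primal-dual convergence for every $\alpha>0$ and every problem (1).

**Example 5.2.** Take $q=\alpha=1/2$, $\theta=1$, $\beta=t$ and $\epsilon=\kappa/t$. If $\kappa>1/2$, all trajectories converge for every problem (1).

Now let $\kappa=1/4$, $f=0$ and $b=0$. Without Hessian damping, generic trajectories satisfy
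$$\limsup_{t\to\infty}t^{-1/2}\log\|Ax(t)\|=\tfrac14,$$
already for $A=1$ on $\mathbb R$. With $\Gamma\equiv1$, all trajectories converge for every matrix $A$. For the Volterra operator $(Ax)(u)=\int_0^ux$ on $L^2(0,1)$, however, the same generic growth persists with $\Gamma\equiv1$. Thus every finite-dimensional Galerkin approximation of this system converges, while the system itself has unbounded trajectories.

## 6 Conclusion

Over all convex problems, the threshold for system (2) is $\alpha+\kappa=1/\theta$. Above it, Hessian damping is not needed for convergence. Below it, Hessian damping restores convergence when the range of $A$ is closed and $\nabla f$ is Lipschitz, and neither hypothesis can be dropped.

Two cases are not settled here. On the line $\alpha+\kappa=1/\theta$, we prove convergence only under condition (b) of Theorem 3.1. For $\kappa=\infty$, we prove convergence only of the primal variable.
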